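# The Minimax Price of Feature Evolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In learning with feature evolution, the features of a data stream emerge and vanish while the learner is predicting. The standard guarantees compare an ensemble with its own base models, so they do not say how much loss the evolution itself forces. We determine this loss for the square loss on i.i.d. streams with bounded labels, with no assumption on the distribution of the features. The benchmark in each round is the best linear predictor on the features present in that round. If $d$ features emerge at arbitrary times during $T\ge d$ rounds, a one-pass algorithm has regret at most $2d\ln(eT/d)$, which is the optimal order even for fixed features. For every schedule of emergence and vanishing, the minimax regret lies between $W/2$ and $O(W\log T)$, where $W$ is an explicit packing number of the schedule. One algorithm attains this bound without knowing the schedule. Finally, suppose that about $d$ features are present at a time and that their mean lifetime is $L$. Replacement in rotation allows vanishing average regret exactly when $L\gg d^2$, whereas independent deployments and failures allow it exactly when $L\gg d^{3/2}$.

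## I. Introduction

A sensor network usually outlives its sensors. Some fail and others are installed, so a model that uses the network must keep predicting while its inputs change. Hou, Zhang and Zhou formalized this problem as FESL [1], where one feature space replaces another after a short overlap. In PUFE [2] they let the old features vanish at unpredictable times. Both methods learn a mapping from the new features to the old ones and then combine an old model with a new one.

The aim of these works is a model that stays accurate throughout the evolution. Their regret bounds show that the combination is nearly as good as its best base model. They leave open how good any model can be, how errors accumulate over many changes, and whether unpredictability has a real cost.

A simple baseline restarts a least squares forecaster whenever a feature emerges. With at most $d$ features and $m$ rounds of emergence, its regret is $O(md\log T)$ [3]. This is $O(d^2\log T)$ when $d$ features arrive one at a time, and we know of no earlier distribution-free bound that is both linear in $d$ and logarithmic in $T$. The difficulty is that one new feature can change every coefficient of the best predictor, and no earlier example contains that feature.

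Our contributions are the following.

1. We show that emergence alone costs only a constant factor. Its regret is at most $2d\ln(eT/d)$, however often the feature set grows (Theorem 1).
2. We characterize the minimax regret of every schedule, up to one logarithmic factor, by a quantity that we call its *turnover*. Knowing the schedule in advance is worth at most this factor (Theorem 2).
3. We show that random vanishing need only be paid for to the extent that it changes the distribution of the surviving set (Theorem 3). Under independent deployments and failures, the critical lifetime is $d^{3/2}$ (Theorem 4).

Section II defines the problem. Section III gives the algorithms and theorems. Section IV discusses related works, Section V applies the theorems to several schedules, and Section VI concludes. The theorems are proved in the Appendix.

## II. Framework

The examples $(\mathbf x_t,y_t)$, $t=1,\dots,T$, are drawn independently from an unknown distribution $\mathcal D$ on $\mathbb R^N\times[-1,1]$. Here $N$ counts all features that may ever appear. We assume nothing else about $\mathcal D$.

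A *schedule* is a sequence of feature sets $S_1,\dots,S_T$ in which each feature is present during one interval of rounds, possibly empty. Equivalently,

$$S_r\cap S_t\subseteq S_s\qquad\text{whenever } r\le s\le t.\tag{1}$$

We put $S_t=\emptyset$ outside $1\le t\le T$. The schedule is either fixed, or random and independent of the examples. Round $t$ proceeds as follows.

- The learner sees $S_t$ and the subvector $\mathbf x_{t,S_t}$.
- It predicts $\hat p_t$, receives $y_t$, and suffers the loss $\hat\ell_t=(\hat p_t-y_t)^2$.

For a feature set $F$, let $R(F)=\inf_{\mathbf w}\mathbb E(y-\mathbf w^\top\mathbf x_F)^2$, so that $R(\emptyset)=\mathbb Ey^2$. The regret is

$$\mathrm{Reg}=\sum_{t=1}^T\mathbb E\big[\hat\ell_t-R(S_t)\big].$$

The benchmark knows $\mathcal D$ and adapts to every change at once. Any prediction that is linear in $\mathbf x_{t,S_t}$, with coefficients determined by the past and by $S_t$, has expected loss at least $R(S_t)$. This includes the base models and ensembles of [1], [2], whichever linear mapping they use.

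We write $[s,t]$ for an interval of integers, $(a)_+=\max\{a,0\}$, and

$$\kappa(d,T)=\sum_{n=1}^T\min\{1,d/n\}.$$

Comparison with an integral gives $\kappa(d,T)\le d\ln(eT)$, and $\kappa(d,T)\le d\ln(eT/d)$ for $1\le d\le T$. Since $\min\{1,d/n\}\le 2d/(d+n)$, we also have $\kappa(d,T)\le 2d\ln(1+T/d)$.

## III. The Proposed Approach

We first treat streams in which features only emerge. The resulting predictor is then the base model for arbitrary and for random schedules.

### A. Prediction When Features Only Emerge

Call a stream *growing* if $S_1\subseteq\dots\subseteq S_T$. Fix a round $t$. For $s\le t$ and $F\subseteq S_s$, the learner has observed the column $(x_{r,j})_{r\in[s,t]}$ of every feature $j\in F$. Let $P_s(F)$ be the orthogonal projector of $\mathbb R^{[s,t]}$ onto the span of these columns, and put

$$\Delta_s=P_s(S_s)-P_s(S_{s-1}).\tag{2}$$

The two spans are nested, so $\Delta_s$ is an orthogonal projector. It gives the change in the least squares fit caused by the features that emerged in round $s$, computed over their whole life so far. Algorithm 1 adds up these changes. It then shrinks the sum as Forster and Warmuth [3] do for a single least squares fit.

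> **Algorithm 1: Nested Least Squares.** In round $t$:
> 1. Form $\Delta_1,\dots,\Delta_t$ by (2).
> 2. Set $q_t=\sum_{s=1}^t\sum_{r=s}^{t-1}(\Delta_s)_{tr}\,y_r$ and $h_t=\sum_{s=1}^t(\Delta_s)_{tt}$.
> 3. Predict $(1-h_t)_+\,q_t$, clipped to $[-1,1]$.

**Theorem 1.** *For every $\mathcal D$ and every growing stream with $|S_T|\le d$, Algorithm 1 satisfies $\mathrm{Reg}\le 2\kappa(d,T)$. In particular, for $1\le d\le T$,*

$$\mathrm{Reg}\le 2d\ln(eT/d).$$

**Remark 1.** The order is optimal. Even with $d$ fixed features, every learner has regret at least $\frac23d\ln(1+\frac T{2d})$ in the worst case (Appendix A). The i.i.d. assumption is also needed. Suppose the examples are arbitrary and the comparator is chosen in hindsight for each feature set. While $k$ features are present, an adversary can show the $k$ basis vectors with random signs as labels. Doing so for $k=1,\dots,d$ forces regret $d(d+1)/2$.

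**Remark 2.** The proof splits a bound on the loss of each round into terms indexed by a round of emergence and an age. The terms of equal age, which belong to different rounds, telescope exactly. The algorithm is one-pass. For each round $s$ of emergence, it needs only the running sums of $\mathbf x_{r,S_s}\mathbf x_{r,S_s}^\top$ and $y_r\mathbf x_{r,S_s}$ over $r\ge s$. These are $O(d^3)$ numbers in total.

### B. Prediction under an Arbitrary Schedule

The *window* of round $t$ is $I_t=\{s\in[1,T]:S_t\subseteq S_s\}$. It is the interval during which all features of round $t$ are present. The *turnover* of the schedule is

$$W=\max_Q\ \sum_{t\in Q}\min\{|S_t|,|I_t|\},$$

where $Q$ ranges over sets of rounds with pairwise disjoint windows. Disjoint windows can hold unrelated regression problems, and each problem costs the smaller of its dimension and its duration. Computing $W$ is an instance of weighted interval scheduling.

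We combine base models by exponential weights in the form used for sleeping experts [4].

> **Ensemble rule.** Each base model enters with weight 1. The ensemble predicts the weighted average of the base predictions. After round $t$, the weight of model $i$ is multiplied by $\exp((\hat\ell_t-\ell_{i,t})/8)$, where $\ell_{i,t}$ is the loss of that model.

An *epoch* is a maximal interval of rounds on which $S_t$ is constant. For $1\le i\le t$, let

$$Q_{i,t}=\{s\in[i,t]:\emptyset\ne S_s\subseteq S_t\}.$$

By (1), the rounds in $Q_{i,t}$ form a growing stream. Its last round is $t$ if $S_t\neq\emptyset$.

> **Algorithm 2: Epoch Ensemble.** Predict 0 whenever $S_t=\emptyset$. At the first round $a$ of any other epoch, start a new ensemble of the models $0,1,\dots,a$. In each round $t$ of that epoch:
> 1. Model 0 runs Algorithm 1 on the rounds $I_t\cap[1,t]$, using only the features in $S_t$, and reports the last prediction.
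> 2. Model $i\ge1$ runs Algorithm 1 on the rounds $Q_{i,t}$ and reports the last prediction.
> 3. Combine these predictions by the ensemble rule.

**Theorem 2.** *Fix any schedule, and let $W$ be its turnover.*

*(a) For every $\mathcal D$, Algorithm 2 satisfies $\mathrm{Reg}\le 104\,W\ln(eT)$.*

*(b) Every learner, even one that knows the schedule in advance, satisfies $\sup_{\mathcal D}\mathrm{Reg}\ge W/2$.*

**Remark 3.** Algorithm 2 runs in polynomial time, has no parameters, and uses nothing about future feature sets. On each individual schedule, its worst-case regret is therefore within a factor $O(\log T)$ of that of the best learner designed for the schedule. By Remark 1, the logarithm cannot be removed from part (a).

### C. Prediction under a Random Schedule

In Theorem 2(b), the hard distribution is tailored to the schedule. When features vanish at random, $\mathcal D$ can depend only on the law of the schedule, and the regret can be smaller.

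We assume that each feature has a fixed round in which it emerges, if it appears at all. A feature with a random round of emergence can be represented by identical copies, one for each round. Let $\mu_t$ be the law of $S_t$ and $\nu_t$ the law of $S_t\cap S_{t+1}$. These are the laws of the feature set just before and just after the vanishings that follow round $t$. Define

$$U=\sum_{t=1}^T\sum_F|F|\,\big(\mu_t(F)-\nu_t(F)\big)_+,\qquad U_0=\sum_{t=1}^T\sum_{F\ne\emptyset}\big(\mu_t(F)-\nu_t(F)\big)_+ .$$

Both quantities are small when the surviving set reveals little about whether the latest vanishings have taken place. Algorithm 3 exploits this by acting as though the vanished features had never existed.

> **Algorithm 3: Survivor Replay.** In round $t$:
> 1. Form the growing stream with feature sets $S_s\cap S_t$, $s=1,\dots,t$.
> 2. Replay the ensemble rule on this stream. In every round $s$, a new copy of Algorithm 1 enters and runs on the rounds from $s$ onward.
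> 3. Output the prediction of this ensemble for round $t$.

**Theorem 3.** *Fix any law of the schedule.*

*(a) For every $\mathcal D$, Algorithm 3 satisfies*

$$\mathrm{Reg}\le 4U\ln(1+T/U)+8U_0\ln T,$$

*where the first term is 0 if $U=0$.*

*(b) For every integer $k\ge1$ and every learner, even one that knows the realized schedule in advance,*

$$\sup_{\mathcal D}\mathrm{Reg}\ge\sum_{t=1}^T\Pr\big[\,|S_t\cap S_{t-k}|\le k<|S_t|\,\big].$$

*This holds even if $\mathbf x$ is required to lie in a subspace of dimension at most $k+1$.*

**Remark 4.** Algorithm 3 runs in polynomial time and does not know the law, but it stores the labels and the history of the surviving features. Its expected loss depends only on the marginals $\mu_t$. The proof uses this to replace the true schedule by a process with the same marginals that rarely loses a feature. An ensemble of Algorithms 2 and 3 attains the better of their guarantees at an extra cost of $8\ln2$.

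### D. The Critical Lifetime

The *independent sensor model* has integer parameters $d$ and $L\ge2d$. In round $t$, feature $t$ is deployed with probability $d/L$. After each round, every present feature vanishes with probability $1/L$. All these choices are independent. The mean lifetime is $L$, and the mean number of present features tends to $d$.

**Theorem 4.** *Let $d\ge64$, $L\ge2d$ and $T\ge2L\ln d$, and put $\theta=d^{3/2}/L$. In the independent sensor model,*

$$\frac{\min\{1,\theta\}}{270}\ \le\ \inf_{\text{learner}}\ \sup_{\mathcal D}\ \frac{\mathrm{Reg}}T\ \le\ 64\,\theta\ln\Big(1+\frac1\theta\Big).$$

*Hence the minimax average regret tends to zero if and only if $L/d^{3/2}\to\infty$.*

**Remark 5.** About $Td/L$ features are deployed in total. For $L\ge d^{3/2}$, each one therefore costs $\sqrt d$ in regret, up to the logarithm. When $d^{3/2}\ll L\ll d^2$, the typical time between deployments is $L/d\ll d$. The learner then approaches the benchmark although it typically has far fewer complete examples than features.

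## IV. Related Works

Table I groups the closest works.

**Table I.** Earlier work by topic.

| Topic | Works |
|---|---|
| Evolving and growing feature spaces | [1], [2], [5]–[11] |
| Regression with missing covariates | [12]–[16] |
| Distribution-free and online prediction | [3], [4], [17]–[21] |

Our setting comes from FESL [1] and PUFE [2]. The latter also suggested random vanishing and the use of sleeping base models. Trapezoidal streams [5] are our growing streams, and [6], [7] give algorithms for freely varying feature sets. Generalization bounds are known for joint changes of features and distribution [8] and for several ways of handling a feature increment [9]. Dhurandhar, Hanneke and Yang [10] adapt to the unknown time at which new features become relevant. Yang and Yao [11] study sparse regression with a growing feature set under sub-Gaussian and restricted eigenvalue conditions. They estimate from the examples since the latest change and use older data for variable selection. To our knowledge, none of these works determines the minimax regret of a schedule.

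At any fixed time, a growing stream is a data set with monotone missing covariates. Fitting nested regressions on nested samples goes back to Anderson [12]. Correcting a complete-case fit with two fits of a smaller model is familiar from double sampling [13]. The sum in Algorithm 1 belongs to this tradition. Our contribution there is its exact distribution-free risk identity and the telescoping over time. Risebrow and Berrett [14] obtain minimax estimation rates for well-specified sub-Gaussian models, treating the number of blockwise patterns as a constant. Rostamizadeh, Agarwal and Bartlett [15] compete with restricted families of pattern-dependent predictors. Hazan, Livni and Mansour [16] assume low rank and a regularity condition.

With fixed features, Algorithm 1 is the clipped predictor of Forster and Warmuth [3], and we use their leave-one-out inequality. See [17] for further distribution-free results and [18] for the fixed-feature online rate. Obtaining guarantees on every interval from restarted copies is a standard technique [4], [19]. Replacing a process by a lazy one with the same marginals is an idea of Kalai and Vempala [20], who apply it to the learner's decisions. We apply it to the environment, and only in the analysis. Dying experts [21] concern vanishing actions under adversarial losses, where restarting is optimal if the order of vanishing is unknown. Finally, our hard distributions are real-valued analogues of secret sharing [22], with the label as the secret and the features as the shares.

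## V. Case Studies

*Monotone evolution.* Suppose that at most $d$ features are present at a time. If features only emerge, every window contains round $T$. If they only vanish, every window contains round 1. In both cases $W\le d$. If we add $m$ features that each last one round, then $W\le d+m$, because the affected rounds have windows of length one.

*One cycle of PUFE.* Here $d_1$ old features start in round 1 and vanish in any order before the end. The $d_2$ new features emerge together and stay. Every window contains round 1 or the round of emergence, so $W\le 2d_1+d_2$. If the old features all survive $d_1$ rounds and the new ones last $d_2$ rounds, then $W\ge\max\{d_1,d_2\}$. The minimax regret is thus of order $d_1+d_2$ up to the logarithm, whatever the overlap and the order of vanishing. Any larger benefit from the overlap requires assumptions on $\mathcal D$.

*Replacement in rotation.* Keep exactly $d$ features and replace the oldest one every $L/d$ rounds, where $L/d$ is an integer dividing $T$. The windows are the epochs, so $W=T\min\{1,d^2/L\}$. Restarting Algorithm 1 in each epoch gives average regret at most $4(d^2/L)\ln(1+L/d^2)$. Together with Theorem 2(b), this shows that the critical lifetime is $d^2$.

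*Replacement on failure.* Keep exactly $d\ge2$ features. Each fails independently with probability $1/L$ per round and is replaced at once by a new one. Theorem 3(b) with $k=d-1$ gives worst-case average regret at least $1-(1-1/L)^{d(d-1)}$, so $L\gg d^2$ is again necessary. Random failures alone therefore do not give the improvement in Theorem 4. In the independent sensor model, a failure is hidden by fluctuations of order $\sqrt d$ in the number of features. Note that each of these schedules is measured against its own benchmark.

## VI. Conclusion

For linear prediction with the square loss, the minimax price of feature evolution is the turnover of the schedule, up to one logarithmic factor. Emergence alone costs a constant factor, and not knowing the schedule costs at most a logarithmic one. Independent deployments and failures lower the critical lifetime from $d^2$ to $d^{3/2}$.

Our guarantees hold in expectation, and the lower bounds use ill-conditioned distributions, which the unrestricted benchmark permits. The rates for norm-bounded comparators, the exact logarithmic factor for each schedule, and the case of the logistic loss remain open.

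## Appendix

### A. Proof of Theorem 1

Draw $n$ independent examples. Let $\mathbf y$ be their label vector, and let $P$ project onto the span of their columns in $F$. Define

$$\Phi_n(F)=\mathbb Ey^2-\frac1n\mathbb E\|P\mathbf y\|^2+\frac2n\mathbb E\operatorname{tr}P .$$

The first two terms together equal the expected minimum of the empirical risk, which is at most $R(F)$. Also $\operatorname{tr}P\le\min\{n,|F|\}$. Hence

$$\Phi_n(\emptyset)=\mathbb Ey^2,\qquad \Phi_n(F)\le R(F)+2\min\{1,|F|/n\}.\tag{3}$$

**Lemma 1.** *On a growing stream, Algorithm 1 satisfies, for every $t$,*

$$\mathbb E\hat\ell_t\le\mathbb Ey^2+\sum_{s=1}^t\big[\Phi_{t-s+1}(S_s)-\Phi_{t-s+1}(S_{s-1})\big].$$

*Proof.* Fix $t$ and let $\mathbf y_s=(y_s,\dots,y_t)^\top$. Define vectors in $\mathbb R^{[s,t]}$ by

$$\mathbf f_s^-=\sum_{r=1}^{s-1}(\Delta_r\mathbf y_r)\big|_{[s,t]},\qquad \mathbf f_s=\mathbf f_s^-+\Delta_s\mathbf y_s .$$

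Let $f_s$ be the last coordinate of $\mathbf f_s$, and let $f_0=0$. The last coordinate of $\mathbf f_s^-$ is $f_{s-1}$, and $f_t=q_t+h_ty_t$. All these quantities are bounded, because projectors do not increase norms.

For $r<s$, the vector $\Delta_r\mathbf y_r$ is a combination of the columns of features in $S_r\subseteq S_{s-1}$. This remains true after restriction to $[s,t]$. Thus $\mathbf f_s^-$ lies in the range of $P_s(S_{s-1})$, which is orthogonal to the range of $\Delta_s$. Expanding the square gives

$$\|\mathbf y_s-\mathbf f_s\|^2=\|\mathbf y_s-\mathbf f_s^-\|^2-\|\Delta_s\mathbf y_s\|^2.\tag{4}$$

Now permute the examples indexed by $[s,t]$. This preserves the joint law of the data. For each $r\le s$, it permutes the rows of the matrices that define $\Delta_r$. It therefore permutes the coordinates of $\mathbf y_s$, $\mathbf f_s^-$ and $\mathbf f_s$, and the diagonal of $\Delta_s$, in the same way. So in each of the first two norms in (4), all $n=t-s+1$ coordinates contribute equally in expectation. It follows that

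$$\mathbb E(y_t-f_s)^2=\mathbb E(y_t-f_{s-1})^2-\frac1n\mathbb E\|\Delta_s\mathbf y_s\|^2,\qquad \mathbb E(\Delta_s)_{tt}=\frac1n\mathbb E\operatorname{tr}\Delta_s .$$

We have $\|\Delta_s\mathbf y_s\|^2=\|P_s(S_s)\mathbf y_s\|^2-\|P_s(S_{s-1})\mathbf y_s\|^2$, and the trace splits in the same way. Summing over $s$ yields the identity

$$\mathbb E\big[(y_t-f_t)^2+2h_t\big]=\mathbb Ey^2+\sum_{s=1}^t\big[\Phi_{t-s+1}(S_s)-\Phi_{t-s+1}(S_{s-1})\big].$$

It remains to show that $\hat\ell_t\le(y_t-f_t)^2+2h_t$. Note that $h_t\ge0$. If $h_t>1$, the prediction is 0 and $\hat\ell_t\le1$. If $h_t\le1$, then, as in [3],

$$\big(y_t-(1-h_t)q_t\big)^2-\big((1-h_t)y_t-q_t\big)^2=(2h_t-h_t^2)(y_t^2-q_t^2)\le2h_t .$$

The second square is $(y_t-f_t)^2$, and clipping cannot increase the loss. ∎

*Proof of Theorem 1.* Sum Lemma 1 over $t$ and group the terms by $n=t-s+1$:

$$\sum_{t=1}^T\mathbb E\hat\ell_t\le\sum_{n=1}^T\Big(\mathbb Ey^2+\sum_{s=1}^{T-n+1}\big[\Phi_n(S_s)-\Phi_n(S_{s-1})\big]\Big)=\sum_{n=1}^T\Phi_n(S_{T-n+1}).$$

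By (3), this is at most $\sum_{t=1}^TR(S_t)+2\kappa(d,T)$. ∎

We also recall the standard Bayesian argument behind the lower bound in Remark 1 (compare [18]). Let $\mathbf x$ be uniform on the $d$ basis vectors and let $y\in\{-1,1\}$. Draw the $d$ conditional probabilities of $y=1$ independently and uniformly from the unit interval. After $m$ observations of a basis vector, the Bayes excess loss on it is $2/(3(m+2))$. By Jensen's inequality, round $t$ contributes at least $2d/(3(t-1+2d))$. The sum over $t$ is at least $\frac23d\ln(1+\frac T{2d})$.

### B. Proof of Theorem 2

We begin with the standard guarantee for the ensemble rule.

**Lemma 2.** *Suppose all base predictions lie in $[-1,1]$ and at most $m$ models have entered by round $b$. If model $i$ entered in round $a\le b$, then $\sum_{t=a}^b(\hat\ell_t-\ell_{i,t})\le8\ln m$.*

*Proof.* For $|y|\le1$, the function $p\mapsto\exp(-(p-y)^2/8)$ is concave on $|p|\le1$. By Jensen's inequality, an update does not increase the total weight. So the weight of model $i$ after round $b$ is at most $m$. Taking logarithms gives the claim. ∎

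Call a round *short* if $|I_t|<|S_t|$ and *long* if $1\le|S_t|\le|I_t|$.

**Lemma 3.** *There are at most $2W$ short rounds. Moreover, there are a set $C$ of rounds, each the last of its epoch, and integers $k_c$ with $\sum_{c\in C}k_c\le2W$, such that every long round $t$ has some $c\in C$ with $S_t\subseteq S_c$ and $|S_t|\le k_c$.*

*Proof.* From the windows of the short rounds, take a minimal subfamily with the same union, and sort it by left endpoint. By minimality, the windows in odd positions are pairwise disjoint, and so are those in even positions. Each of the two groups has total length at most $W$. Their union contains every short round.

Next choose long rounds greedily. At each step, among the long rounds whose windows miss all windows chosen so far, take a round $\tau$ with the largest $|S_\tau|$. The chosen rounds satisfy $\sum_\tau|S_\tau|\le W$. For each endpoint of each chosen $I_\tau$, put the last round $c$ of its epoch into $C$, with $k_c=|S_\tau|$. Windows are unions of epochs, so $c\in I_\tau$ and $k_c$ is well defined. Also $\sum_ck_c\le2W$.

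Let $t$ be long, and let $\tau$ be the first chosen round whose window meets $I_t$. The greedy rule gives $|S_t|\le|S_\tau|$. If $I_t\subseteq I_\tau$, then $S_\tau\subseteq S_t$, so $S_\tau=S_t$ and $I_t=I_\tau$. Otherwise $I_t$ meets both $I_\tau$ and its complement. In either case $I_t$ contains an endpoint of $I_\tau$, and hence the corresponding $c$. This means that $S_t\subseteq S_c$. ∎

*Proof of Theorem 2(a).* Rounds with $S_t=\emptyset$ contribute no regret. For $c\in C$, consider the rounds $t$ with $\emptyset\ne S_t\subseteq S_c$ and $|S_t|\le k_c$. Let $A_c$ consist of those with $t\le c$, and $B_c$ of those with $t>c$. These sets are unions of epochs, and together they cover all long rounds. By (1), the sets $S_t$ increase along $A_c$ and decrease along $B_c$.

*Number of epochs.* Each of $A_c$ and $B_c$ carries at most $k_c$ distinct feature sets. Including the short rounds, the schedule has at most $4W+2W=6W$ distinct nonempty sets.

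Suppose an epoch repeats a nonempty set that occurred earlier. By (1), this set is strictly contained in the set of the preceding epoch. A feature vanishes between the two, so the preceding epoch is the last occurrence of its own set. Thus every epoch with a nonempty set is a first occurrence or directly follows the last occurrence of a nonempty set. There are at most $12W$ such epochs.

By Lemma 2, the loss of Algorithm 2 exceeds that of any choice of one model per epoch by at most $96W\ln(T+1)\le96W\ln(eT)$. We now make such a choice.

*Rounds in some $A_c$.* Let $A_c'=A_c\setminus\bigcup_{c'<c}A_{c'}$. Suppose it is nonempty, and let $i$ be its first round. Since $A'_c$ is a union of epochs, model $i$ is available throughout $A'_c$. We claim that

$$Q_{i,t}=A_c'\cap[1,t]\qquad\text{for all }t\in A'_c.$$

The inclusion $\supseteq$ holds because the sets increase along $A_c$. For the converse, note the following closure property of every $A_{c'}$: if $t\in A_{c'}$, $s\le t$ and $\emptyset\ne S_s\subseteq S_t$, then $s\in A_{c'}$. Hence each $s\in Q_{i,t}$ belongs to $A_c$, and so $S_i\subseteq S_s$. If $s$ belonged to $A_{c'}$ for some $c'<c$, the closure property would give $i\in A_{c'}$, a contradiction. This proves the claim.

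On $A'_c$, model $i$ therefore coincides with a single run of Algorithm 1 on the growing stream $A'_c$. This set of rounds does not depend on the examples. By Theorem 1, the regret of model $i$ on it is at most $2k_c\ln(eT)$. The sum over $c$ is at most $4W\ln(eT)$.

*All other rounds.* Here we use model 0. Let $n_t=|I_t\cap[1,t]|$. Lemma 1 for a constant feature set, together with (3), bounds the regret of model 0 in round $t$ by $2\min\{1,|S_t|/n_t\}$. For $t\in B_c$ we have $n_t\ge t-c+1$, so the rounds in $B_c$ contribute at most $2k_c\ln T$. The remaining rounds are short and contribute at most 2 each. The total is at most $4W\ln T+4W=4W\ln(eT)$.

The three contributions add up to $104W\ln(eT)$. ∎

Both of our lower bounds use the next lemma. Its conclusion also covers randomized predictions, by convexity of the loss.

**Lemma 4.** *Let $y$ be a uniform sign independent of a random element $H$. Suppose that, given $(H,y)$, a vector $O_\epsilon$ has density $\phi_\epsilon(\cdot\mid H,y)$. Suppose that for almost every $H$ and both values of $y$, this density converges almost everywhere as $\epsilon\to0$ to a probability density that does not depend on $y$. Then $\inf_p\mathbb E(y-p(H,O_\epsilon))^2\to1$.*

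*Proof.* The infimum equals $1-\mathbb E\bar y^2$, where $\bar y=\mathbb E[y\mid H,O_\epsilon]$. We have

$$\mathbb E\bar y^2\le\mathbb E|\bar y|=\tfrac12\,\mathbb E\int\big|\phi_\epsilon(o\mid H,1)-\phi_\epsilon(o\mid H,-1)\big|\,do .$$

This tends to 0 by Scheffé's lemma and bounded convergence. ∎

We call round $t$ *hidden* if everything the learner has seen before predicting is a function of $\epsilon$ and a pair $(H,O_\epsilon)$ that satisfies Lemma 4 with $y=y_t$. In a hidden round the expected loss is at least $1-o(1)$.

*Proof of Theorem 2(b).* Take rounds that attain $W$. Let $F_1,\dots,F_m$ be their feature sets, which we may assume nonempty. Let $J_i=[a_i,b_i]$ be their disjoint windows, in increasing order. Choose $u_i\in F_i$ whose first round is $a_i$, and $v_i\in F_i$ whose last round is $b_i$. Then

$$u_i\notin F_l\ \text{ for } l<i,\qquad v_i\notin F_l\ \text{ for } l>i.\tag{5}$$

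*The distribution.* Independently draw uniform signs $\xi_i$ and standard Gaussian vectors $\boldsymbol\pi_i$ indexed by $F_i\setminus\{u_i\}$. Together with $\epsilon>0$, these parameters define $\mathcal D$ as follows. The label $y$ is a uniform sign. The features other than $u_1,\dots,u_m$ form an independent standard Gaussian vector $\mathbf g$. For $i=1,\dots,m$ in turn, set

$$x_{u_i}=\boldsymbol\pi_i^\top\mathbf x_{F_i\setminus\{u_i\}}+\epsilon\xi_iy .\tag{6}$$

The recursion is well defined by (5). We bound the regret averaged over the parameters.

Write (6) as $\boldsymbol\rho_i^\top\mathbf x=\epsilon\xi_iy$. Almost surely, $\boldsymbol\rho_i$ has support exactly $F_i$. Given the parameters, $\mathbf x=\mathbf z+\epsilon y\mathbf c$. Here $\mathbf c$ is a fixed vector, and $\mathbf z$ is a centered Gaussian vector, independent of $y$, whose support is the orthogonal complement of $\boldsymbol\rho_1,\dots,\boldsymbol\rho_m$. Neither $\mathbf c$ nor $\mathbf z$ depends on $\epsilon$.

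We claim that if $G\subseteq S_t$ contains no $F_i$, then $\mathbf z_G$ has a nonsingular covariance matrix. Otherwise some nonzero vector $\sum_j\gamma_j\boldsymbol\rho_j$ is supported in $G$. Let $i$ and $l$ be the smallest and largest indices with nonzero coefficients. If $i=l$, then $F_i\subseteq G$, which is excluded. If $i<l$, then by (5) the coordinates $v_i$ and $u_l$ are both nonzero. But these two features are never present together, since $b_i<a_l$. This proves the claim.

*Rounds outside all $J_i$.* Here $S_t$ contains no $F_i$. Let $H$ consist of all parameters and $(\mathbf g_s,y_s)_{s<t}$. Given $(H,y_t)$, the vector $\mathbf x_{t,S_t}$ is Gaussian, with a fixed nonsingular covariance and a mean that tends to 0. So the round is hidden. Since $R(S_t)\le1$, it contributes at least $-o(1)$.

*Rounds in $J_i$.* Here $R(S_t)=0$ by (6), so every contribution is nonnegative. We show that $t\in J_i$ is hidden if $n=t-a_i+1\le|F_i|-1$.

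Let $H$ consist of $(\xi_l)_{l\le i}$, $(\boldsymbol\pi_l)_{l<i}$ and $(\mathbf g_s,y_s)_{s<t}$. The features $u_l$ with $l>i$ have not yet emerged. The learner's observations are therefore determined by $H$, $\epsilon$ and

$$\mathbf o=\mathbf x_{t,S_t\setminus\{u_i\}},\qquad \mathbf o'=(x_{s,u_i})_{s\in[a_i,t]} .$$

The set $S_t\setminus\{u_i\}$ contains no $F_l$. Given $(H,y_t)$, the vector $\mathbf o$ is thus Gaussian, with a nonsingular covariance determined by $H$ and a mean that tends to 0.

Given $(H,y_t,\mathbf o)$, the vector $\boldsymbol\pi_i$ is still standard Gaussian. So $\mathbf o'$ is Gaussian with mean $\epsilon\xi_i(y_s)_{s\in[a_i,t]}$ and covariance $M_\epsilon M_\epsilon^\top$, where $M_\epsilon$ has the $n$ rows $\mathbf x_{s,F_i\setminus\{u_i\}}$.

Fix $(H,\mathbf o)$ and let $\epsilon\to0$. Then $M_\epsilon$ converges to a matrix $M_0$ that does not depend on $y_t$. Its first $n-1$ rows are $\mathbf z_{s,F_i\setminus\{u_i\}}$, which are independent nondegenerate Gaussian vectors by the claim. Its last row is a subvector of $\mathbf o$. Since $n\le|F_i|-1$, the matrix $M_0$ has full row rank for almost every $(H,\mathbf o)$. The joint density of $(\mathbf o,\mathbf o')$ therefore converges as Lemma 4 requires.

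If $|F_i|=1$, the round $t=a_i$ is also hidden. Indeed, $x_{t,u_i}=\epsilon\xi_iy_t$. After we replace $\xi_i$ by $\xi_iy_t$ in $H$, the label $y_t$ is still independent of $H$, and Lemma 4 applies with $O_\epsilon=\mathbf o$. (If $\mathbf o$ is empty, the conclusion is immediate.)

Each $J_i$ thus contains at least $\min\{\max\{|F_i|-1,1\},|J_i|\}\ge\frac12\min\{|F_i|,|J_i|\}$ hidden rounds. The averaged regret is at least $W/2-o(1)$, and letting $\epsilon\to0$ completes the proof. ∎

### C. Proof of Theorem 3

*Proof of part (a).* Let $F^{\le s}$ denote the members of $F$ whose round of emergence is at most $s$. Then $S_s\cap S_t=S_t^{\le s}$ for $s\le t$. The prediction in round $t$ therefore depends on the schedule only through $S_t$.

For a set $F=F^{\le t}$, let $e_t(F)$ be the expected loss in round $t$ of the replay on $(F^{\le s})_{s\le t}$, minus $R(F)$. Since the schedule is independent of the examples,

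$$\mathrm{Reg}=\sum_{t=1}^T\sum_F\mu_t(F)\,e_t(F).\tag{7}$$

Let $\varphi(k,n)=k\ln(1+n/k)$, with $\varphi(0,n)=0$. For every fixed $F$ and all $a\le b$,

$$\sum_{t=a}^be_t(F^{\le t})\le4\varphi(|F|,b-a+1)+8\cdot\mathbf 1\{F\ne\emptyset\}\ln T .\tag{8}$$

If $F=\emptyset$, all predictions are 0 and both sides vanish. Otherwise, the replays on the left are prefixes of a single run on the growing stream $(F^{\le s})_s$. Apply Lemma 2 to the copy that enters in round $a$, and apply Theorem 1 to that copy. This gives (8).

We now construct sets $Z_1,\dots,Z_T$ with $Z_t\sim\mu_t$. Draw $Z_1\sim\mu_1$. Given $Z_t$, draw $Z_t'$ from a maximal coupling of $\mu_t$ and $\nu_t$, so that $Z'_t\sim\nu_t$ and

$$\Pr[Z_t=F,\ Z_t'\ne F]=\big(\mu_t(F)-\nu_t(F)\big)_+ .\tag{9}$$

For $t<T$, draw $Z_{t+1}$ from the conditional law of $S_{t+1}$ given $S_{t+1}^{\le t}=Z_t'$. Since $S_{t+1}^{\le t}\sim\nu_t$, we get $Z_{t+1}\sim\mu_{t+1}$.

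Call $t$ a *break* if $Z'_t\ne Z_t$, and cut $[1,T]$ into segments after each break. If $t<T$ is not a break, then $Z_t=Z_{t+1}^{\le t}$. Within a segment $[a,b]$ we therefore have $Z_t=Z_b^{\le t}$, and (8) applies with $F=Z_b$.

Let $n_i$ be the length of the $i$th segment and $k_i$ the size of its last set. Because $Z'_T=\emptyset$, every segment with $k_i>0$ ends in a break. By (9),

$$\mathbb E\sum_ik_i=U,\qquad \mathbb E\,\big|\{i:k_i>0\}\big|=U_0 .$$

The function $\varphi$ is concave and positively homogeneous, and hence superadditive. Using (7), (8) and Jensen's inequality, we obtain

$$\mathrm{Reg}=\mathbb E\sum_te_t(Z_t)\le4\,\mathbb E\sum_i\varphi(k_i,n_i)+8U_0\ln T\le4\varphi(U,T)+8U_0\ln T.\qquad∎$$

*Proof of part (b).* Draw independent standard Gaussian vectors $\boldsymbol\pi_j\in\mathbb R^k$, one for each feature. Define $\mathcal D$ by

$$x_j=\boldsymbol\pi_j^\top\mathbf g+\epsilon y,$$

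where $\mathbf g$ is standard Gaussian in $\mathbb R^k$ and $y$ is an independent uniform sign. The vector $\mathbf x$ lies in a subspace of dimension at most $k+1$. Almost surely, any $k+1$ of the vectors $(\boldsymbol\pi_j,\epsilon)$ are linearly independent. Hence $R(F)=0$ whenever $|F|>k$.

Condition on the schedule and fix $t$. Put $G=S_t$ if $|S_t|\le k$, and $G=S_t\cap S_{t-k}$ otherwise. By round $t$, each feature in $S_t\setminus G$ has been observed at most $k$ times. We show that round $t$ is hidden whenever $|G|\le k$.

Let $H$ consist of $(\mathbf g_s,y_s)_{s<t}$ and all $\boldsymbol\pi_j$ with $j\notin S_t\setminus G$. Since $|G|\le k$, the equations $\boldsymbol\pi_j^\top\mathbf c=1$, $j\in G$, almost surely have a solution. Let $\mathbf c$ be the solution of least norm, and put $\mathbf o=\mathbf g_t+\epsilon y_t\mathbf c$. Then $x_{t,j}=\boldsymbol\pi_j^\top\mathbf o$ for $j\in G$. The learner's observations are thus determined by $H$, $\epsilon$, $\mathbf o$ and the observed columns of the features in $S_t\setminus G$.

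Given $(H,y_t)$, the vector $\mathbf o$ is Gaussian with identity covariance and a mean that tends to 0. Given also $\mathbf o$, those columns are independent Gaussian vectors whose means tend to 0. The covariance of each is the Gram matrix of at most $k$ of the vectors $\mathbf g_s$, the last of which is $\mathbf g_t=\mathbf o-\epsilon y_t\mathbf c$. For almost every $(H,\mathbf o)$, this matrix converges to a nonsingular limit that does not depend on $y_t$. So Lemma 4 applies.

After averaging over the $\boldsymbol\pi_j$, rounds with $|S_t|\le k$ contribute at least $-o(1)$. Rounds with $|S_t\cap S_{t-k}|\le k<|S_t|$ contribute at least $1-o(1)$. All other rounds have $R(S_t)=0$ and contribute at least 0. Average over the finitely many schedules and let $\epsilon\to0$. ∎

### D. Proof of Theorem 4

*Upper bound.* Under $\mu_t$, the features $j\le t$ are present independently, with probabilities

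$$p_j=\frac dL\Big(1-\frac1L\Big)^{t-j}\le\frac12,\qquad\sum_jp_j\le d .$$

Except in the last round, $\nu_t$ is the product law with probabilities $(1-1/L)p_j$. Therefore

$$\chi^2:=\sum_F\frac{(\nu_t(F)-\mu_t(F))^2}{\mu_t(F)}=\prod_j\Big(1+\frac{p_j}{L^2(1-p_j)}\Big)-1\le e^{2d/L^2}-1\le\frac{4d}{L^2}.$$

Since $\mathbb E|S_t|^2\le d^2+d$, the Cauchy–Schwarz inequality gives

$$\sum_F|F|\big(\mu_t(F)-\nu_t(F)\big)_+\le\sqrt{(d^2+d)\chi^2}\le\frac{3d^{3/2}}L,\qquad \sum_F\big(\mu_t(F)-\nu_t(F)\big)_+\le\frac{\sqrt{\chi^2}}2\le\frac{\sqrt d}L .$$

Restart Algorithm 3 every $L$ rounds, regarding the features present at the start of a block as emerging then. The last round of a block contributes at most $d$ to $U$ and at most 1 to $U_0$. Each block thus has $U\le4d^{3/2}$ and $U_0\le2\sqrt d$. Since $\varphi$ is nondecreasing in both arguments, Theorem 3(a) bounds the regret of a block by

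$$16d^{3/2}\ln(1+1/\theta)+16\sqrt d\,\ln L .$$

Because $L\ge2d$,

$$\Big(1+\frac1\theta\Big)^d\ge\frac d\theta+\binom d2\frac1{\theta^2}=\frac L{\sqrt d}+\frac{(d-1)L^2}{2d^2}\ge L .$$

So $\ln L\le d\ln(1+1/\theta)$, and each block costs at most $32d^{3/2}\ln(1+1/\theta)$. There are at most $2T/L$ blocks, which gives the upper bound.

*Lower bound.* Let $a=\lfloor\min\{d/2,L/\sqrt d\}\rfloor$. Then $a\sqrt d/L\ge\frac14\min\{1,\theta\}$. Let $\mathcal K$ be the set of integers between $d-4\sqrt d$ and $d+6\sqrt d$. We have $|\mathcal K|\le11\sqrt d$. Since $d\ge64$, every $k\in\mathcal K$ satisfies $k\ge d/2\ge a$.

Fix $t\ge L\ln d$, so that $d-1\le\mathbb E|S_t|\le d$. Put $K=|S_t\cap S_{t-a}|$ and $J=|S_t|-K$. These count disjoint groups of features, so they are independent sums of independent Bernoulli variables. Moreover,

$$\frac{ad}{2L}\le\mathbb EJ\le\frac{ad}L\le\sqrt d,\qquad d-2\sqrt d\le\mathbb EK\le d,\qquad\operatorname{Var}K\le d .$$

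By Chebyshev's inequality, $d-4\sqrt d\le K\le d+2\sqrt d$ with probability at least $3/4$. On this event, at least $\min\{J,4\sqrt d\}$ values $k\in\mathcal K$ satisfy $K\le k<K+J$. Each such $k$ satisfies $|S_t\cap S_{t-k}|\le k<|S_t|$, because $k\ge a$.

We have $\min\{J,4\sqrt d\}\ge J-J^2/(16\sqrt d)$ and $\mathbb EJ^2\le\mathbb EJ+(\mathbb EJ)^2\le2\sqrt d\,\mathbb EJ$. Hence $\mathbb E\min\{J,4\sqrt d\}\ge\frac78\mathbb EJ$. By the independence of $K$ and $J$,

$$\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\Pr\big[\,|S_t\cap S_{t-k}|\le k<|S_t|\,\big]\ge\frac1{11\sqrt d}\cdot\frac34\cdot\frac78\cdot\frac{ad}{2L}\ge\frac{\min\{1,\theta\}}{135}.$$

At least $T/2$ rounds satisfy $t\ge L\ln d$. Summing over them shows that, for some $k\in\mathcal K$, the right side of Theorem 3(b) is at least $T\min\{1,\theta\}/270$. ∎
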